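# Tight Bounds for Learning Chordal Markov Networks via Branch and Bound with Bayesian Network Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far Bayesian network relaxations can prune the search for an optimal chordal Markov network on $n$ variables. The branch-and-bound algorithm of Rantanen, Hyttinen, and Järvisalo visits $2^{(1/4+o(1))n^2}$ nodes in the worst case, essentially the number of chordal graphs. With arbitrary branching on orders and parent set domains, arbitrary symmetry breaking, and single-vertex dominance rules, the best achievable worst case is the square root of this, $2^{(1/8+o(1))n^2}$. If each subproblem may also use $M<2^n$ linear constraints whose left-hand sides are specified by $M$ bits in total, the tight bound is $2^{(n-\log_2(M+1))^2/8\pm O(n\log n)}$. Furthermore, bounds computed by longest-path dynamic programming with $c^n$ states leave $2^{\Omega(n^2)}$ subproblems for every constant $c$. The lower bounds need no complexity assumptions and hold for BDeu scores of binary data, with $2^{O(n)}$ records, or $2^{O(n^2)}$ for the last result.

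## 1 Introduction

Chordal Markov network structure learning (CMSL) asks for a chordal graph of maximum score on $n$ variables. Exact methods include constraint optimization [7], integer programming [1, 22], and the dynamic programming algorithm Junctor, which takes $O(4^n)$ time and $O(3^n)$ space [14].

Rantanen, Hyttinen, and Järvisalo [16] proposed a branch-and-bound algorithm, BBMarkov, which obtains its bounds by relaxing chordal networks to Bayesian networks (BNs). In their experiments it uses much less memory than Junctor and is faster on some datasets, but times out on others. They give no worst-case bound on its search tree. This leaves open whether better branching, symmetry breaking, or bounds could give the approach a guarantee comparable to Junctor's.

In this work we show that, within two broad models, they cannot. With BN bounds, the best possible search reduces the worst-case number of subproblems to its square root and no further, up to a factor $n^{O(n)}$. We also determine the tradeoff between search and additional linear constraints, and show that no single-exponential enlargement of the longest-path dynamic program behind the bounds removes the quadratic exponent. Table 1 summarizes the results.

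**Table 1:** Worst-case numbers of subproblems in the models of Section 3, with $\mu=\log_2(M+1)$.

| Method | Subproblems | Where |
|---|---|---|
| BBMarkov | $2^{n^2/4\pm O(n\log n)}$ | Theorem 1 |
| BN bounds, best search | $2^{n^2/8\pm O(n\log n)}$ | Theorem 2 |
| The same, with the best side constraints of budget $M<2^n$ | $2^{(n-\mu)^2/8\pm O(n\log n)}$ | Theorem 2 |
| Longest-path bounds with $c^n$ states, $c$ fixed | at least $2^{\Omega(n^2)}$ | Theorem 3 |
| Dynamic programming over each elimination forest | at most $n^n$ | Section 3.2 |

Lower bounds for branch and bound go back to Jeroslow [13] and Chvátal [6], and have been extended to general disjunctions [8, 9]. Closest to our argument is that of Dey and Shah [10] for lot-sizing, who average tied optima within a leaf to exhibit a better fractional solution. Multiplying tree sizes with many copies of a gadget is also an established technique [2, 5]. These works treat linear relaxations of other problems. Our bounds must additionally hold for every way of orienting the graphs and for relaxations that change from node to node. To the best of our knowledge, no superexponential lower bound of this kind has been published for CMSL.

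## 2 Chordal Markov Networks and Bayesian Network Bounds

Let $V=\{v_1,\dots,v_n\}$. A *clique* is a set of pairwise adjacent vertices, not necessarily maximal. A DAG is *decomposable* if each parent set $pa(v)$ is a clique. The chordal graphs are exactly the skeletons of decomposable DAGs. By an *orientation* of a chordal graph $H$ we always mean a decomposable DAG with skeleton $H$.

As in [16], we use the BDeu score with equivalent sample size 1. For $N$ binary records and $C\subseteq V$, let $q=2^{|C|}$ and let $N_y$ count the records with configuration $y$ on $C$. Then

$$s(C)=-\ln\Gamma(N+1)+\sum_y\big(\ln\Gamma(N_y+1/q)-\ln\Gamma(1/q)\big).$$

The local scores are $s(v,P)=s(P\cup\{v\})-s(P)$, and a DAG scores $\sum_v s(v,pa(v))$. All orientations of a chordal graph have the same score. We write OPT for the maximum over decomposable DAGs.

BBMarkov builds a decomposable DAG one *parent set choice* $(v,P)$ at a time, starting from $v_1$. We use the following properties of its three pruning mechanisms [16, Section 3].

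1. **Symmetry breaking.** Vertices are added in order of depth, with ties broken by index. In addition, certain DAGs with a directed path from a higher to a lower index are rejected. Some orientation of every chordal graph survives.
2. **Dominance.** A choice $(v,P)$ is discarded only if an available choice $(v,P')$ with $P'\supsetneq P$ scores at least as much.
3. **Bounding.** An *extension* of a partial solution on $V'$ appends the remaining vertices in any order, with any parent sets $P$ for which $P\cap V'$ is a clique. Both upper bounds of BBMarkov are at least the score of every extension.

## 3 The Limits of Branch and Bound for CMSL

We first analyze BBMarkov, then all searches with BN bounds, and finally stronger dynamic programming bounds. The proofs are given in Appendix A.

### 3.1 The Worst Case of BBMarkov

**Theorem 1.** *BBMarkov visits at most $2^{n^2/4+O(n\log n)}$ nodes. On the BDeu scores of some binary dataset with $2^{O(n)}$ records it visits at least $2^{n^2/4-O(n)}$ nodes, even if its initial solution is optimal.*

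In this instance three variables cause the whole gap between the bound and OPT, so branching on them first would remove the difficulty. To rule out such repairs, we count the subproblems needed in any proof of optimality.

Below we define two kinds of subproblems. Each *contains* certain DAGs and has a *bound*. A subproblem is *closed* if its bound is at most OPT.

**Definition 1.** *A chordal graph $H$ is* locally optimal *if every other chordal graph that differs from $H$ only in edges at a single vertex has a strictly lower score. A* certificate *is a set of closed subproblems that together contain at least one orientation of every locally optimal chordal graph.*

This definition grants the search the value OPT, any symmetry breaking among orientations, and any dominance rule that changes the edges at one vertex, all at no cost.

### 3.2 Optimal Branching with Bayesian Network Bounds

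Encode a DAG $G$ by the vector $x^G$, where $x^G_{v,P}$ is 1 if $pa(v)=P$ and 0 otherwise. Its score is $s\cdot x^G$.

**Definition 2.** *A* box *for an order $\pi$ of $V$ assigns to each $v$ a domain $D_v$ of subsets of its predecessors in $\pi$. It consists of all DAGs with $pa(v)\in D_v$ for every $v$.*

**Definition 3.** *A* constraint scheme of budget $M$ *is a set $\mathcal A$ of at most $2^M$ real matrices with at most $M$ rows each, fixed before seeing the data. A* BN subproblem *consists of a possibly empty box for each order, a matrix $A\in\mathcal A$, and a convex set $\mathcal C$. Its region is*

$$R=\big\{x\in\operatorname{conv}\{x^G: G\text{ lies in one of the boxes}\}: Ax\in\mathcal C\big\}.$$

*It contains $G$ if $x^G\in R$, and its bound is $\sup_{x\in R}s\cdot x$.*

The boxes, the choice of $A$, and the set $\mathcal C$ may depend arbitrarily on the data. Boxes express branching on orders, parent sets, arcs, and undirected edges, as well as any domain filtering. Budget $M=0$ gives pure BN bounds.

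Side constraints express cutting planes and branching on linear inequalities. One inequality per potential immorality needs $M\le n^3$. Using $a$ inequalities per subproblem, chosen from $2^b$ candidates, needs $M\le ab$. Inequalities valid for all DAGs are free, since we take the exact convex hull.

A run of BBMarkov yields a certificate with $M=0$, because the extensions of each pruned or complete node form a closed BN subproblem. Its dominance rule never discards an orientation of a locally optimal graph: replacing $P$ by $P'$ in that orientation would add edges at $v$, keep decomposability, and not lower the score.

**Theorem 2.** *Let $n\ge4$, $0\le M<2^n$, and $\mu=\log_2(M+1)$.*

1. *For every constraint scheme of budget $M$ there is a binary dataset with $2^{O(n)}$ records such that, under BDeu, every certificate has at least $2^{(n-\mu)^2/8-O(n\log n)}$ BN subproblems.*
2. *For some scheme of budget $M$ there are at most $2^{(n-\mu)^2/8+O(n\log n)}$ BN subproblems that together contain all decomposable DAGs and are closed for all local scores.*

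*The implied constants are absolute.*

Thus a budget of $2^{o(n)}$ leaves the constant $1/8$ unchanged. Reaching $2^{o(n^2)}$ subproblems takes a budget of $2^{n-o(n)}$, close to the size of the score table.

The upper bound branches on elimination forests. In a rooted forest $F$ on $V$, let $\phi(v)$ be the vertex directly above $v$, and let $anc(v)$ be the set of its proper ancestors. A directed graph *follows* $F$ if the roots have no parents and every other vertex satisfies

$$\phi(v)\in pa(v)\subseteq pa(\phi(v))\cup\{\phi(v)\}.\tag{1}$$

This is the classical test for perfect elimination orders [19]. Each condition involves only the two ends of a forest edge, so it becomes a domain restriction once either end is fixed. Algorithm 1 therefore branches on only one color class of the forest, which gives the square root. Parents in the top $m$ levels are left to the side constraints.

**Algorithm 1** Generating the boxes for Theorem 2, with a parameter $m\ge0$.

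```
1: for each rooted forest F on V do
2:    Let Π be a longest root-to-leaf path of F.
3:    Let J be the smaller class of a proper 2-coloring of F − Π.
4:    Let Y = {v : |anc(v)| < m} and Z = V \ Y.
5:    for each choice of pa(v) for all v in Π that follows Π,
          and of pa(v) ∩ Z ⊆ anc(v) for all v in J, do
6:       Let D_v hold the subsets of anc(v) that agree with the
            choice and, unless v is a root, contain φ(v).
7:       for each forest edge (u, v) with u = φ(v) do
8:          Take an end in Π ∪ J. Delete from the domain of the other
               end all sets violating (pa(v) ∩ Z) \ {u} ⊆ pa(u).
9:       Output the box (D_v), for an order with ancestors first.
```

The best DAG that lies in such a box and follows $F$ is found with the recurrence

$$val(u,P)=s(u,P)+\sum_{v:\,\phi(v)=u}\ \max_{Q\in D_v,\ Q\subseteq P\cup\{u\}}val(v,Q).\tag{2}$$

Tabulating maxima over subsets as in [20], this takes $O(n^22^n)$ time and $O(n2^n)$ space. The recurrence also works without the choices of line 5. Used in that way, it solves CMSL with at most $n^n$ subproblems, one per forest.

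### 3.3 Stronger Dynamic Programming Bounds

The bounds of BBMarkov are longest paths through the subsets of $V$. A natural way to tighten them is to let the states remember more about earlier parent sets, as in relaxed decision diagrams [4].

**Definition 4.** *A* diagram subproblem *is an acyclic directed multigraph of states with a source and a sink. Some arcs are labeled with parent set choices, and every source–sink path carries $n$ labels. It contains $G$ if some such path carries exactly the choices of $G$, in any order. Its bound is the largest sum of local scores along such a path.*

Each subproblem may use a different diagram, built with full knowledge of the data. The extensions of a BBMarkov node form a diagram with at most $2^n$ states.

**Theorem 3.** *For every integer $c\ge2$ there is $\alpha_c>0$ such that the following holds for all large $n$. On the BDeu scores of some binary dataset with $2^{O(n^2)}$ records, every certificate made of diagrams with at most $c^n$ states has at least $2^{\alpha_cn^2}$ members.*

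Our constant $\alpha_c$ is very small, so this result is qualitative. It applies even when each bound costs far more than a full run of Junctor. Junctor and recurrence (2) escape it because they add the optimal values of independent parts, whereas a longest-path recurrence adds one local score at a time.

## 4 Conclusions

In the model of Definitions 1–3, BN bounds permit a square-root improvement on the worst case of BBMarkov and no more, up to a factor $n^{O(n)}$. Neither side constraints of subexponential budget nor single-exponential longest-path bounds remove the quadratic exponent. The lower bounds do not cover caching across subproblems, dominance rules that change the edges at several vertices, or solving independent parts separately as in AND/OR search [15]. Recurrence (2) shows that the last of these does remove the quadratic exponent. Our datasets are large and specially constructed, and the worst case for polynomially many records remains open.

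## A Proofs

### A.1 From Weights to Data

We specify instances by weights $w(S)$ on the nonempty subsets of $V$, as with characteristic imsets [12]. Unspecified weights are zero. Put

$$s_w(v,P)=\sum_{S:\ v\in S\subseteq P\cup\{v\}}w(S).$$

In a decomposable DAG each clique is counted once, at its last vertex. Hence the $s_w$-score of a chordal graph is the total weight of its cliques. The following tool adapts Srebro's use of biased parities for likelihood scores [21].

**Lemma 1.** *Let $0<\varepsilon\le1\le W$ and $|w(S)|\le W$ for all $S$. Some binary dataset with $N\le(2^nW/\varepsilon)^{O(1)}$ records satisfies $|W(s(v,P)+N\ln2)-s_w(v,P)|\le\varepsilon$ for all $v,P$.*

*Proof.* Let each record $y\in\{-1,1\}^V$ occur $N2^{-n}(1+\sum_{S\ne\emptyset}\theta_S\prod_{v\in S}y_v)$ times, where $\delta=\sum_S|\theta_S|\le1/2$. For $|C|=i$ and $q=2^i$, the marginal counts are $(N/q)(1+\delta_y)$. The numbers $\delta_y$ have absolute value at most $\delta$, mean zero, and mean square $\sum_{\emptyset\ne S\subseteq C}\theta_S^2$.

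Stirling's formula gives $\ln\Gamma(z+a)=(z+a-\frac12)\ln z-z+\frac12\ln2\pi+O(1/z)$, uniformly for $0\le a\le1\le z$. Together with $(1+u)\ln(1+u)=u+u^2/2+O(|u|^3)$, it yields

$$s(C)+Ni\ln2=\frac N2\sum_{\emptyset\ne S\subseteq C}\theta_S^2-\beta(i)+O(N\delta^3+q\delta+q^2/N),$$

$$\beta(i)=\frac{q-1}2\ln\frac N{2\pi}+\Big(\frac q2+1\Big)\ln q+q\ln\Gamma(1+1/q).$$

Since $\beta(0)=0$, we have $\beta(i)=\sum_{\emptyset\neq S\subseteq C}\gamma_{|S|}$, where $\gamma_j$ is the $j$th forward difference of $\beta$ at 0. For $j\ge1$, the first term of $\beta$ contributes $\frac12\ln(N/2\pi)$ to $\gamma_j$, and the second contributes between 0 and $(j+1)\ln2$. By the Taylor series of $\ln\Gamma(1+z)$, valid for $0\le z\le1$, the third contributes

$$\sum_{l\ge2}(-1)^l\frac{\zeta(l)}l\,(2^{1-l}-1)^j.$$

This is $O(j)$: replacing the last factor by $(-1)^j$ changes term $l$ by at most $j2^{1-l}$ and leaves a convergent alternating series. So $\gamma_j=\frac12\ln N+O(n)$, and $1\le\gamma_j\le\ln N$ once $N$ exceeds a fixed power of $2^n$.

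Take $N$ divisible by $2^n$. Let $\theta_S$ be $\sqrt{2(\gamma_{|S|}+w(S)/W)/N}$, rounded down to a multiple of $2^n/N$, so that all counts are integers. Both $\delta$ and the rounding error in each $N\theta_S^2/2$ are $O(2^n\sqrt{\ln N/N})$. Therefore

$$s(C)+N|C|\ln2=\frac1W\sum_{\emptyset\ne S\subseteq C}w(S)+O\big(8^n(\ln N)^{3/2}/\sqrt N\big).$$

Some $N\le(2^nW/\varepsilon)^{O(1)}$ makes $\delta\le1/2$ and the error at most $\varepsilon/(2W)$. Subtract the equations for $P\cup\{v\}$ and $P$. ∎

A common shift and positive scaling of the local scores changes no comparison made by BBMarkov or in Definitions 1–4. We may therefore assume $|s(v,P)-s_w(v,P)|\le\varepsilon$. The score of a DAG, of a convex combination of DAGs, or of a diagram path is then within $n\varepsilon$ of its $s_w$-score.

### A.2 Proof of Theorem 1

There are $2^{n^2/4+O(n)}$ labeled chordal graphs on $n$ vertices [3]. A search node is determined by a sequence of distinct vertices and a chordal skeleton on them. This gives the upper bound.

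For the lower bound, give $\{v_{n-2},v_{n-1},v_n\}$ weight 5, its three pairs weight $-2$, and all other pairs weight $-1/n^2$. Apply Lemma 1 with $W=5$ and $\varepsilon=1/(4n^2)$. No chordal graph has positive weight, so $\mathrm{OPT}\le n\varepsilon$.

Consider a partial solution that avoids the last three vertices. Extend it by giving $v_n$ the parents $v_{n-2},v_{n-1}$ and all other new vertices no parents. This extension scores at least $1/2-n\varepsilon>\mathrm{OPT}$, so the node is not pruned by bounding. For $i\le n-3$ we have $s_w(v_i,P)=-|P|/n^2$. As $2\varepsilon<1/n^2$, dominance discards no choice for these vertices.

Let $k=\lfloor n/2\rfloor$. Add $v_1,\dots,v_k$ in order, each with all earlier vertices as parents. Then add $v_{k+1},\dots,v_{n-3}$ in order, each with any subset of $\{v_1,\dots,v_k\}$ containing $v_k$. All arcs lead to higher indices and the depths are nondecreasing, so symmetry breaking accepts every step. Hence at least $2^{(k-1)(n-k-3)}$ nodes are visited. ∎

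### A.3 Proof of Theorem 2, Part 1

This proof and that of Theorem 3 share a *frame*. It consists of a core $K\subseteq V$, a forest on $V\setminus K$, and some *forbidden* subsets of $K$ for each $v\notin K$. With $\Lambda=4n2^n$, assign

- weight $\Lambda$ to $K$,
- weight $-\Lambda$ to each pair in $V\setminus K$ that is not a forest edge, and
- weight $-\Lambda$ to $Q\cup\{v\}$ whenever $Q$ is forbidden for $v$.

All further positive weights will sum to at most $\Lambda-1$. A chordal graph is *admissible* if $K$ is a clique and no set of weight $-\Lambda$ is a clique. Every inadmissible graph then has weight at most $\Lambda-1$.

Here let $t=\lfloor(n-\mu)/4\rfloor$, $k=n-2t$, and $p=\lfloor k/2\rfloor$. Take $|K|=k$, and let the forest consist of $t$ disjoint edges $\{a_i,b_i\}$. Forbid all $(p+1)$-subsets of $K$. Let $\mathcal P$ be the family of $p$-subsets of $K$, and put

$$f=2(M+1),\qquad \eta=4^{-n}/(320n).$$

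We need a function on $\mathcal P$ that no matrix of the scheme can approximate on any $f$ sets.

**Lemma 2.** *There is $r:\mathcal P\to[0,1]$ with the following property. For every $A\in\mathcal A$, every ordered pair $(a,b)$ forming a forest edge, and every $\mathcal F\subseteq\mathcal P$ of size $f$, some $z\in[-1,1]^{\mathcal F}$ satisfies*

$$\sum_Pz_P=0,\qquad\sum_Pz_P\,A\,e_{b,P\cup\{a\}}=0,\qquad\sum_Pz_P\,r(P)>\eta,$$

*where $e_{v,P}$ denotes a unit vector.*

*Proof.* Choose the values of $r$ independently and uniformly. Fix $A,a,b,\mathcal F$. Let $L\subseteq\mathbb R^{\mathcal F}$ be spanned by the all-ones vector and the rows of $A$ restricted to the columns $(b,P\cup\{a\})$. Then $\dim L\le M+1$. By duality, the $\ell_\infty$-distance from $r|_{\mathcal F}$ to $L$ equals $\max\{r\cdot z: z\perp L,\ \|z\|_1\le1\}$. It suffices that this distance exceeds $\eta$.

By the standard volume bound, the $\ell_\infty$-ball of radius 2 in $L$ has an $\eta$-net of at most $(5/\eta)^{M+1}$ points. If the distance is at most $\eta$, then $r|_{\mathcal F}$ is within $2\eta$ of a net point. This has probability at most $(5/\eta)^{M+1}(4\eta)^f$. There are at most $2^M\cdot n\cdot2^{nf}$ choices of $A,a,b,\mathcal F$, so the total failure probability is at most $n(160\cdot4^n\eta)^{M+1}\le1/2$. ∎

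For each $i$ and $P\in\mathcal P$, set

$$w(P\cup\{a_i\})=w(P\cup\{b_i\})=-r(P),\qquad w(P\cup\{a_i,b_i\})=1+2r(P).$$

Apply Lemma 1 with $W=\Lambda$ and $\varepsilon=\eta/(4nf)$, which gives $2^{O(n)}$ records. For $P_1,\dots,P_t\in\mathcal P$, the corresponding *target* is the union of the complete graphs on $K$ and on the sets $P_i\cup\{a_i,b_i\}$. It is chordal.

**Lemma 3.** *Every target has weight $\Lambda+t$ and is locally optimal, and $\mathrm{OPT}\le\Lambda+t+n\varepsilon$.*

*Proof.* In an admissible graph, $a_i$ and $b_i$ each have at most $p$ neighbors in $K$. The pair contributes 1 if its two vertices are adjacent and have the same $p$ neighbors in $K$, and at most 0 otherwise. So targets weigh $\Lambda+t$, and all other chordal graphs weigh at most $\Lambda+t-1$. Since $2n\varepsilon<1$, every target outscores every non-target.

If two targets have $P_i\ne P_i'$, pick $y\in P_i\setminus P_i'$ and $y'\in P_i'\setminus P_i$. The targets differ on the disjoint pairs $\{a_i,y\}$ and $\{b_i,y'\}$, so they do not differ only at one vertex. ∎

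**Lemma 4.** *A closed BN subproblem contains orientations of at most $n!\,f^t$ targets.*

*Proof.* A 0/1 vector in the convex hull of 0/1 vectors is one of them, so each contained DAG lies in a box. Fix an order $\pi$, and consider the contained orientations of targets that lie in its box. It suffices to show that each $P_i$ takes at most $f$ values among them.

Suppose $P_i$ takes more. Choose a family $\mathcal F$ of $f$ of these values, excluding the set of the first $p$ vertices of $K$ in $\pi$. For each $P\in\mathcal F$, choose one such orientation $G_P$ with $P_i=P$. Write $\{a_i,b_i\}=\{a,b\}$, with $a$ before $b$.

Let $u$ be the last vertex of $P\in\mathcal F$. By the exclusion, some $y\in K\setminus P$ precedes $u$. If $a$ also preceded $u$, then $a$ and $y$ would be nonadjacent parents of $u$ in $G_P$. Hence all of $P$ precedes $a$ and $b$. The parent set of $b$ in $G_P$ is therefore $P\cup\{a\}$, and $s_w(b,P\cup\{a\})=1+r(P)$.

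Take $z$ from Lemma 2 and define

$$\bar x=\frac1f\sum_{P\in\mathcal F}x^{G_P},\qquad x=\bar x+\frac1f\sum_{P\in\mathcal F}z_P\,e_{b,P\cup\{a\}}.$$

Each modified coordinate of $\bar x$ equals $1/f$. So for every $v$, the vector $x$ still gives a probability distribution on $D_v$. Drawing parent sets independently from these distributions expresses $x$ as a convex combination of DAGs in the box. Also $Ax=A\bar x\in\mathcal C$ by convexity. Thus $x\in R$. However,

$$s\cdot x\ \ge\ s_w\cdot x-n\varepsilon\ >\ \Lambda+t+\eta/f-n\varepsilon\ =\ \Lambda+t+3n\varepsilon\ >\ \mathrm{OPT},$$

so the subproblem is not closed. ∎

By Lemmas 3 and 4, a certificate has at least $(|\mathcal P|/f)^t/n!$ members. We have $|\mathcal P|\ge2^k/(k+1)$ and $f=2^{\mu+1}$, so the binary logarithm of this number is at least $t(k-\mu)-O(n\log n)$. Finally, $k-\mu\ge(n-\mu)/2$ and $t\ge(n-\mu)/4-1$. This proves Part 1. ∎

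### A.4 Proof of Theorem 2, Part 2

A directed graph is a decomposable DAG if and only if it follows a rooted forest. Indeed, in a decomposable DAG, taking $\phi(v)$ to be the last parent of $v$ in a topological order gives (1). Conversely, (1) implies by induction on depth that $pa(v)\subseteq anc(v)$ and that $pa(v)\cup\{v\}$ is a clique.

Run Algorithm 1 with $m=\lfloor\log_2(M/n)\rfloor$ if $M\ge n^2$, and with $m=0$ otherwise. In both cases $\mu-O(\log n)\le m\le n$.

*The number of boxes.* There are at most $n^n$ forests. Let $h=|\Pi|$. By (1), the vertices of $\Pi$ having a given $u\in\Pi$ as a parent form a consecutive run directly below $u$. So there are at most $n^n$ choices on $\Pi$. Each vertex has at most $\max(h-m,0)$ ancestors in $Z$, and $|J|\le(n-h)/2$. Since $(h-m)(n-h)\le(n-m)^2/4$, at most $n^{2n}2^{(n-m)^2/8}$ boxes are output.

*The side constraints.* Each box forms a subproblem of its own. If $m=0$, it has no side constraints. Otherwise define $A_F$ by

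$$(A_Fx)_{v,Q}=\sum_{P:\,P\cap Y=Q}x_{v,P}\qquad(v\in V,\ Q\subseteq anc(v)\cap Y),$$

and let $\mathcal C_F=\operatorname{conv}\{A_Fx^G:G\text{ follows }F\}$. There are at most $n^n\le2^M$ matrices, each with at most $n2^m\le M$ rows. A DAG that follows $F$ lies in the box that agrees with it on line 5, and it satisfies the side constraints. So every decomposable DAG is contained in a subproblem.

*Closedness.* Call a DAG *consistent on* $X\subseteq V$ if $(pa(v)\cap X)\setminus\{\phi(v)\}\subseteq pa(\phi(v))$ for all non-roots $v$. This depends only on the sets $pa(v)\cap X$. Every forest edge has an end in $\Pi\cup J$, so line 8 makes all DAGs in the box consistent on $Z$. If $m=0$, then $Z=V$, all these DAGs are decomposable, and we are done.

Otherwise let $x\in R$, and write $A_Fx=\sum_j\lambda_jA_Fx^{G_j}$ as a convex combination in which each $\lambda_j>0$ and each $G_j$ follows $F$. Draw $j$ with probability $\lambda_j$. For each $v$, draw $P$ from the distribution $x_{v,\cdot}$ conditioned on $P\cap Y=pa_{G_j}(v)\cap Y$. This event has probability at least $\lambda_j$.

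By the definition of $A_F$, the unconditional distribution of $P$ is $x_{v,\cdot}$. The resulting DAG therefore has expected score $s\cdot x$. It is consistent on $Z$ because it lies in the box, and on $Y$ because $G_j$ is. So it follows $F$ and is decomposable, which gives $s\cdot x\le\mathrm{OPT}$. ∎

### A.5 Proof of Theorem 3

Graphs of large pathwidth are a known source of lower bounds for read-once branching programs [17]. We combine trees of this kind with nested sets, which let the same core carry new information on every level, as in write-once memories [18].

A set $U$ *splits* a tree vertex $u$ if, for some child $v$ of $u$, exactly one of $u,v$ is in $U$. The next lemma follows the classical argument for the vertex separation of trees [11].

**Lemma 5.** *Every order of the complete ternary tree with levels $0,\dots,d$, where $d\ge1$, has a prefix that splits at least $d$ vertices.*

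*Proof.* For $d=1$, take the first vertex. For $d>1$, each of the three subtrees below the root has $d-1$ vertices split by some prefix. Number the subtrees so that these prefixes satisfy $U_1\subseteq U_2\subseteq U_3$. Then $U_2$ contains a vertex of the first subtree and misses a vertex of the third. The path between these two avoids the second subtree and supplies a further vertex split by $U_2$. ∎

*The targets.* Let $d=2(2c)^8$, let $T$ be the tree of Lemma 5, and put $t=\lfloor n/(2|T|)\rfloor$ and $\ell=\lfloor n/(4d)\rfloor$. Assume $n$ is large enough that $t\ge2$ and $\ell(d-1)\ge n/8$. The forest consists of $t$ copies of $T$. Divide the remaining vertices, the core $K$, into parts $K_0,K_1$ of size at least $d\ell$ each. Subscripts of $K$ are read modulo 2.

Generate sets $nb(v)\subseteq K$ from the roots downward.

- For a root, $nb(v)=K$.
- On level $j$ with $0<j<d$, obtain $nb(v)$ from $nb(\phi(v))$ by deleting a uniformly random $\ell$-subset of $nb(\phi(v))\cap K_j$.
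- On level $d$, let $nb(v)=nb(\phi(v))\setminus K_d$.

Above level $d$, at least $d\ell/2$ elements of each part remain. Hence $nb(v)\subsetneq nb(\phi(v))$ for every non-root, and each random step has at least $\binom{d\ell/2}{\ell}\ge(d/2)^\ell$ outcomes.

A *target* is any resulting graph, consisting of the clique $K$, the forest edges, and the edges from each $v$ to $nb(v)$. Listing $K$ first and then each tree from its root shows that it is chordal. The *key* of a non-leaf $u$ on level $j$ is $X_u=nb(u)\cap K_j$. Every child $v$ of $u$ also has $nb(v)\cap K_j=X_u$.

*The weights.* The two sizes $|nb(v)\cap K_0|$ and $|nb(v)\cap K_1|$ depend only on the level of $v$. A set $Q\subseteq K$ *fits* $v$ if it has these two sizes. Use the frame of Section A.3, forbidding for $v$ every $Q$ that exceeds either size.

Let $B=2^{n+3}$, let $\langle X\rangle\in\{0,\dots,2^n-1\}$ be the binary code of a set $X$, and let $\rho_{v_i}(X)=\langle X\rangle B^{-i}$. Then $\sum_v\max_X\rho_v(X)<1/4$. For $v$ on level $j$ and $Q$ fitting $v$, define a *bonus set* of $v$ by

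$$w(Q\cup\{v,\phi(v)\})=1+\rho_v(Q\cap K_{j-1})-\sum_{v':\,\phi(v')=v}\rho_{v'}(Q\cap K_j),$$

omitting $\phi(v)$ and the term $\rho_v$ for a root. Apply Lemma 1 with $W=\Lambda$ and $\varepsilon=B^{-n}/(8n)$. This gives $2^{O(n^2)}$ records.

In an admissible graph, at most one bonus set of each $v$ is a clique, since $Q$ must be the whole neighborhood of $v$ in $K$. If every $v\notin K$ has such a clique, the graph is a target. The $\rho$-terms then cancel, and its weight is $w^*=\Lambda+|V\setminus K|$. Every other chordal graph weighs at most $w^*-3/4$. Thus $\mathrm{OPT}\le w^*+n\varepsilon$, and targets outscore non-targets.

Two distinct targets have different keys of equal size at some $u$. They therefore differ on two disjoint pairs, one at $u$ and one at a child of $u$. So all targets are locally optimal.

*Orientations.* In an orientation of a target, call a tree *standard* if each of its vertices is last in its own bonus clique. We claim that at most one tree is not standard.

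The roots are pairwise nonadjacent, so at most one is a parent of the last vertex of $K$. Every other root has all of $K$ as parents, by acyclicity. Now suppose $nb(u)\subseteq pa(u)$ and $\phi(v)=u$. An arc $v\to u$ would give $u$ two nonadjacent parents, namely $v$ and a vertex of $nb(u)\setminus nb(v)$. So $u\to v$, and acyclicity gives $nb(v)\subseteq pa(v)$. Induction down the tree proves the claim.

*Partial scores determine keys.* For any orientation of a target and any $U\subseteq V$,

$$\sum_{v\in U}s_w(v,pa(v))=g_0+\sum_{i=1}^ng_iB^{-i}.\tag{3}$$

Here $g_0$ is an integer, $g_i\in\{0,\pm\langle X_{\phi(v_i)}\rangle\}$ for non-root forest vertices $v_i$, and $g_i=0$ for all other vertices. In a standard tree,

$$g_i=\big(\mathbf 1[v_i\in U]-\mathbf 1[\phi(v_i)\in U]\big)\,\langle X_{\phi(v_i)}\rangle.$$

For $i\ge1$, two possible values of $g_i$ differ by less than $B/4$. Considering the first differing coefficient shows that two sums (3) with different coefficients differ by at least $B^{-n}/2=4n\varepsilon$.

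Take two paths of a closed diagram that represent orientations of targets. Suppose they reach the same state after reading the choices of the same set $U$. Exchanging their suffixes gives paths with $s_w$-scores $w^*\pm\Delta$, where $\Delta$ is the difference of their sums (3). If $|\Delta|\ge4n\varepsilon$, one of these scores more than OPT, which is impossible. So the coefficients agree. In particular, the targets have the same key at every vertex split by $U$ in a tree that is standard in both orientations.

*Counting.* For each target with an orientation in a given closed diagram, fix one such orientation and a path representing it. Its *signature* records

1. the order in which the path reads the vertices,
2. one excluded tree, such that all other trees are standard, and
3. for each other tree, the state reached directly after the shortest prefix of the order that splits at least $d$ of its vertices.

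These prefixes exist by Lemma 5 and depend only on the order. There are at most $n!\,t\,c^{n(t-1)}$ signatures.

Targets with the same signature agree on the keys of at least $(d-1)(t-1)$ specified vertices on levels $1,\dots,d-1$. In the random generation, each such key takes its prescribed value with probability at most $(d/2)^{-\ell}$, given all earlier steps. The targets with one signature thus have total probability at most

$$(d/2)^{-\ell(d-1)(t-1)}\le(2c)^{-n(t-1)}.$$

One closed diagram therefore covers targets of total probability at most $n!\,t\,2^{-n(t-1)}$. A certificate covers all targets, so it has at least $2^{n(t-1)}/(t\,n!)$ members. For large $n$ this is at least $2^{\alpha_cn^2}$ with $\alpha_c=1/(4|T|)$. ∎
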